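\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\F}{{\mathbb F}_p}
\newcommand{\Fb}{\overline{\mathbb F}_p}
\newcommand{\K}{\mathbb K}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newenvironment{pf}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{\bf Leader-following Consensus of Multi-input Agents over Finite Fields on General Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leader-following consensus is studied on an arbitrary fixed digraph for identical linear agents over $\F$ with a non-nilpotent system matrix. Three algebraic conditions are shown to be necessary and sufficient for consensus under a common linear protocol with finite memory. The same conditions are necessary and sufficient for a static protocol if the agents have one input, or if the number of inputs acting on the invertible part of the dynamics reaches an explicit threshold, which is logarithmic in the state dimension when two spectral parameters are fixed. This extends the theorem of Xu and Hong for single-input agents on acyclic graphs. Below the threshold, memory can be indispensable.
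\end{abstract}

\section{Introduction}

Agents that store and transmit finitely many symbols can be modeled as linear systems over a finite field. Controllability of such networks was studied in \cite{sun13}, and consensus of scalar agents in \cite{pas14}. Xu and Hong \cite{xu14} posed the leader-following problem for higher order agents with a common static gain. They assumed a non-nilpotent system matrix, a single input and an acyclic follower graph. Their main theorem says that consensus is then achievable exactly when the agent is stabilizable and all followers have the same nonzero in-degree. General graphs and multiple inputs were left open.

Later work treated switching and delays \cite{li16}, and characterized synchronization or leader-follower consensus of a given network by its transition graph or characteristic polynomial \cite{meng20,lin24,zou24}. The closest result on the existence of a gain is due to Hengster-Movri\'c, Lehk\'y and Adib Yaghmaie \cite{hen26}. They allow cycles and several inputs, and prove that stabilizability suffices if all Laplacian eigenvalues other than one zero are equal to $1$. Thus, in both \cite{xu14} and \cite{hen26}, the gain serves a single eigenvalue. With several eigenvalues one meets a simultaneous pole placement problem. The classical results on that problem \cite{gho83} concern generic families of plants and dynamic compensators, whereas here the plants are scalar multiples of one another and the gain must lie in $\F$.

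This paper treats agents $(A,B)$ with $n$ states and $m$ independent inputs, where $A$ is not nilpotent, on any fixed digraph. Let $H$ be the Laplacian with the leader's row and column deleted, and let $r$ be the number of its distinct eigenvalues. Let $\gamma$ be the largest geometric multiplicity of a nonzero eigenvalue of $A$. We prove that a protocol with finite memory achieves consensus for some choice of gains if and only if $(A,B)$ is stabilizable, $H^\gamma g(H)-I$ is nilpotent for some polynomial $g$ of degree at most $m-\gamma$, and $\det(I-wA)\equiv1\pmod{w^r}$. The main result is that these conditions also characterize the static protocol of \cite{xu14} when $m=1$, when $r=1$, or when
\[
\rank(A^nB)\ge 4r\gamma+240r^3\bigl(1+\lfloor\log_p(r(n+1))\rfloor\bigr).
\]
This holds for every prime $p$, and the eigenvalues of $H$ need not belong to $\F$. For $m,r\ge2$ below this threshold the conditions remain necessary, but we do not settle the static problem there.

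Section 2 collects preliminaries and Section 3 states the problem. Section 4 contains the lemmas, the theorems and two examples. Section 5 concludes.

\section{Preliminaries}

\subsection{Finite Field}

Let $p$ be a prime and $\Fb$ the algebraic closure of $\F$. Eigenvalues are always taken in $\Fb$. Linear equations over $\F$ that are solvable over $\Fb$ are solvable over $\F$. We write $e_j$ for the $j$-th unit vector and $x_+=\max(x,0)$.

\begin{lem}\label{lemCount}
Let $\phi$ be an $\F$-affine map from a finite affine space over $\F$ to a vector space over $\Fb$. If its values span at least $c$ dimensions modulo a subspace $W$, then the fraction of points $x$ with $\phi(x)\in W$ is at most $p^{-c}$.
\end{lem}

\begin{pf}
If such points exist, they form an affine subspace. The values of $\phi$ span, modulo $W$, no more dimensions than the codimension of this subspace.
\end{pf}

\subsection{Polynomial Vectors}

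Polynomials are in the variable $w$, and a subscript $\le\nu$ restricts their degree. If a degree bound $d$ has been specified for $g$, then $g(\infty)$ denotes the coefficient of $w^d$. A nonzero $g$ then has at most $d$ zeros in $\PP=\Fb\cup\{\infty\}$.

Let $\K\subset\Fb$ be a field. Given integer weights $\kappa_j\ge0$, the \emph{weighted degree} of $c\in\K[w]^m$ is $\|c\|=\max_j(\deg c_j+\kappa_j)$. Its \emph{leading vector} $c(\infty)$ is formed with the bounds $\deg c_j\le\|c\|-\kappa_j$. The weights are zero unless stated otherwise. A basis with independent leading vectors is called \emph{reduced}.

\begin{lem}\label{lemRed}\cite{for75,kai80}
Every submodule $\mathcal N\subset\K[w]^m$ has a reduced basis $(h_l)$, and every such basis satisfies $\|\sum g_lh_l\|=\max_l(\deg g_l+\|h_l\|)$. If $\mathcal N$ is the kernel of a polynomial matrix, the vectors $h_l(\omega)$ are independent for each $\omega\in\PP$.
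\end{lem}

The weighted form of the first assertion follows from the usual one on multiplying coordinate $j$ by $w^{\kappa_j}$. If $\mathcal N$ is generated in degree at most $d$, the lemma gives $\|h_l\|\le d$. It also gives
\begin{equation}\label{eqDim}
\dim\{c\in\mathcal N:\|c\|\le\nu\}=\sum_l(\nu+1-\|h_l\|)_+ .
\end{equation}
In particular, if this dimension is an affine function of $\nu$ for $\nu\ge d-1$, then $\|h_l\|\le d$ for all $l$.

\subsection{Linear System over Finite Field}

A pair $(A,B)$ is \emph{stabilizable} if its uncontrollable part is nilpotent. This holds if and only if $A-BK$ is nilpotent for some $K$ over $\F$, and if and only if $[I-\omega A,\ B]$ has full row rank for all $\omega\in\Fb$.

\begin{lem}\label{lemStr}
Let $(A,B)$ be controllable, with $B\in\F^{n\times m}$ of rank $m$ and controllability indices $\kappa_1\ge\dots\ge\kappa_m$. There is $D\in\F[w]^{m\times m}$ with $D(0)=I$ and columns $D_l$ of degree at most $\kappa_l$, with the following property. For every $X\in\F[w]^{m\times m}$ with columns $X_l$ of degree less than $\kappa_l$, some $K\in\F^{m\times n}$ satisfies
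\[
\det(I-wA+\lambda wBK)=\det(D+\lambda wX)
\]
identically in $w$ and $\lambda$. Moreover $\dim\ker D(\omega)\le\dim\ker(I-\omega A)$ for $\omega\in\Fb$, and $D(\infty)$ is invertible if $A$ is.
\end{lem}

\begin{pf}
We use the structure theorem \cite{wol69,kai80}, which is valid over any field. After a change of input basis it gives $(zI-A)\Phi(z)=BD_0(z)$. Here $\Phi$ is an invertible constant matrix times the block diagonal matrix with blocks $(1,z,\dots,z^{\kappa_l-1})^T$. The matrix $D_0$ has column degrees $\kappa_l$, leading column coefficient matrix $I$, and determinant $\det(zI-A)$. Hence $\det(zI-A+\lambda BK)=\det(D_0+\lambda K\Phi)$, and $\Phi(z)$ embeds $\ker D_0(z)$ in $\ker(zI-A)$. Put $D=D_0(1/w)\diag(w^{\kappa_l})$, and choose $K$ so that $wX=K\Phi(1/w)\diag(w^{\kappa_l})$.
\end{pf}

\subsection{Graph Theory}

Let $\G$ be a fixed digraph on $\{0,1,\dots,N\}$, where $0$ is the leader. Its weights $a_{ij}\in\F$ vanish unless agent $i$ receives information from agent $j$. The in-degree of follower $i$ is $d_i=\sum_{j=0}^Na_{ij}$. Put
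\[
H=\diag(d_1,\dots,d_N)-(a_{ij})_{i,j=1}^N ,
\]
and let $\lambda_1,\dots,\lambda_r\in\Fb$ be the distinct eigenvalues of $H$. If the followers induce a directed acyclic graph (DAG), then $H$ is triangular after relabeling, and these eigenvalues are the distinct in-degrees.

\section{Problem Statement}

The leader and the followers obey
\begin{equation}\label{eqSys}
x_0(k+1)=Ax_0(k),\qquad x_i(k+1)=Ax_i(k)+Bu_i(k),\quad i=1,\dots,N,
\end{equation}
with $A\in\F^{n\times n}$ and $B\in\F^{n\times m}$. After deleting redundant inputs, $\rank B=m$. Follower $i$ measures $\xi_i(k)=\sum_{j=0}^Na_{ij}(x_j(k)-x_i(k))$ and applies
\begin{equation}\label{eqCon}
u_i(k)=K_0\xi_i(k)+K_1\xi_i(k-1)+\dots+K_M\xi_i(k-M),
\end{equation}
where $K_l\in\F^{m\times n}$ and $\xi_i(k)=0$ for $k<0$. The protocol is \emph{static} if $M=0$. The setting of \cite{xu14} is $M=0$ and $m=1$.

\begin{dfn}
Protocol (\ref{eqCon}) achieves \emph{consensus} if, for all initial states, $x_i(k)=x_0(k)$ for all $i$ and all sufficiently large $k$.
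\end{dfn}

We ask for which $(A,B)$ and $\G$ suitable gains exist. Zero gains work if $A$ is nilpotent, so that case is excluded. Define
\[
\gamma=\max_{0\ne\alpha\in\Fb}\dim\ker(\alpha I-A)\ge1,\qquad
\ell=1+\lfloor\log_p(r(n+1))\rfloor ,
\]
so that $p^\ell>r(n+1)$.

\section{Consensus Conditions}

We begin with the usual decomposition along the graph spectrum; compare \cite{fax04,xu14,hen26}. Write $K(w)=\sum_lK_lw^l$.

\begin{lem}\label{lemDet}
Protocol (\ref{eqCon}) achieves consensus if and only if
\begin{equation}\label{eqDet}
\det\bigl(I-wA+\lambda_iwBK(w)\bigr)=1,\qquad i=1,\dots,r.
\end{equation}
\end{lem}

\begin{pf}
Stack the errors $x_i-x_0$ into $\delta$. Then $\Theta(w)\sum_k\delta(k)w^k=\delta(0)$, where $\Theta=I_N\otimes(I-wA)+wH\otimes BK(w)$. Consensus means that $\Theta^{-1}$ is polynomial, that is, $\det\Theta=1$. Triangularizing $H$ over $\Fb$ writes $\det\Theta$ as a product of positive powers of the determinants in (\ref{eqDet}). Each of them has constant term $1$.
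\end{pf}

When $H$ is invertible, the $r$ equations can be treated together. Put
\[
f(\lambda)=\prod_{i=1}^r(1-\lambda/\lambda_i)=1+f_1\lambda+\dots+f_r\lambda^r\in\F[\lambda],\qquad R=\F[\lambda]/(f).
\]
The ring $R$ is a product of finite fields, and $\lambda$ is a unit in it. An identity holds in $R[w]$ exactly when it holds under each substitution $\lambda=\lambda_i$. Let $\mu=\lambda w$ and $S=\F[w,\mu]\subset R[w]$. Then
\begin{equation}\label{eqS}
w^r=-\sum_{a=1}^rf_aw^{r-a}\mu^a,\qquad w^rR[w]\subset\mu S .
\end{equation}
The inclusion holds because $\lambda^aw^{r-1}\in S$ for $0\le a<r$. Each element of $S$ is uniquely $\sum_{a<r}\mu^ag_a$ with $g_a\in\F[w]$, and its degree is $\max_a(a+\deg g_a)$. We call the $g_a$ its \emph{components}. Multiplication by $\mu$ is injective and raises degrees by one.

\subsection{Lemmas on Polynomial Matrices}

The first lemma is a counting version, for small fields, of the general position argument behind Serre's splitting theorem \cite{ser58}.

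\begin{lem}\label{lemSieve}
Let $\mathcal X$ be a finite affine space over $\F$. For each of at most $r$ indices $\alpha$, take a nonempty set $\Omega_\alpha\subset\PP$, a matrix $P_\alpha$ over $\Fb[w]$ (possibly without columns), and a vector $v_\alpha(x)$ over $\Fb[w]$ depending affinely on $x\in\mathcal X$. Assume:

(a) for $\omega\in\Omega_\alpha$, the columns of $P_\alpha(\omega)$ are independent, and modulo them the vectors $v_\alpha(x)(\omega)$, $x\in\mathcal X$, span at least $2\ell$ dimensions;

(b) each minor of each matrix $[P_\alpha,v_\alpha(x_0),\dots,v_\alpha(x_\ell)]$ vanishes either on all of $\Omega_\alpha$ or at no more than $n$ of its points.

\noindent Then, for some $x\in\mathcal X$, the matrix $[P_\alpha,v_\alpha(x)]$ has full column rank throughout $\Omega_\alpha$ for every $\alpha$.
\end{lem}

\begin{pf}
Call a pair $(\alpha,\omega)$ with $\omega\in\Omega_\alpha$ a site. At each site let $\phi(x)$ be the class of $v_\alpha(x)(\omega)$ modulo the columns of $P_\alpha(\omega)$. Fix one base site for each $\alpha$. For $i=0,\dots,\ell$ we choose $x_i$ so that $\phi(x_0),\dots,\phi(x_i)$ are independent at the base sites and have rank at least $i$ at all sites.

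Suppose $x_0,\dots,x_{i-1}$ are chosen. By (b), their images are dependent at no more than $rn$ sites. At any site, by (a) and Lemma \ref{lemCount}, at most a fraction $p^{-\ell}$ of $\mathcal X$ fails to raise their rank. Since $p^\ell>rn+r$, some $x_i$ raises the rank at all these sites and at the base sites. Elsewhere the rank is already $i$.

Finally consider $x=\sum_{i=0}^\ell c_ix_i$ with $c_i\in\F$ and $\sum c_i=1$. There are $p^\ell$ such tuples $(c_i)$. The equation $\phi(x)=0$ can hold at no more than $rn$ sites, and at each of them for at most one tuple. Some tuple therefore avoids it everywhere.
\end{pf}

The next two lemmas are standard facts with explicit degree bounds.

\begin{lem}\label{lemBez}
Let polynomials $g_l\in\F[w]$, with degree bounds $\nu_l\le d$, have no common zero in $\PP$. If $\nu\ge2d-1$, then $\sum_lg_l\,\F[w]_{\le\nu-\nu_l}=\F[w]_{\le\nu}$.
\end{lem}

\begin{pf}
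We may work over $\Fb$. The space $\sum_lg_l\Fb[w]_{\le d-\nu_l}$ has no common zero in $\PP$. It thus contains some $g$ of degree exactly $d$ and some $g'$ coprime to $g$. Every polynomial of degree at most $\nu$ is $cg+c'g'$ with $\deg c'<d$, and then $\deg c,\deg c'\le\nu-d$.
\end{pf}

\begin{lem}\label{lemComp}
Let $\K\subset\Fb$ be a field.

(a) Let $\mathcal N\subset\K[w]^m$ be generated in degree at most $d$. Let $P$ have columns in $\mathcal N$, degree at most $d$, and full column rank at every point of $\Fb$. Then $\mathcal N$ has a basis $[Q,P]$ with $\deg Q\le d$.

(b) Let $\Gamma$ be a square matrix over $\K[w]$ with $\Gamma(0)=I$ and $\det\Gamma\equiv1\pmod{w^r}$. There is $\Gamma^*\equiv\Gamma\pmod{w^r}$ with $\det\Gamma^*=1$ and $\deg\Gamma^*\le8r$.
\end{lem}

\begin{pf}
(a) The quotient of $\mathcal N$ by the span of $P$ is torsion free, so a completion $Q$ exists. Take one with the least sum of column degrees, and let $Q_1$ consist of its columns of degree greater than $d$. Let $P_1$ be a reduced basis for the span of $P$ and the other columns, so $\deg P_1\le d$. A relation among the leading vectors of $[Q_1,P_1]$ would involve $Q_1$, and would let us lower the degree of the highest column involved. Hence $[Q_1,P_1]$ is a reduced basis of $\mathcal N$, which forces $Q_1$ to be empty.

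(b) Modulo $w^r$, Gaussian elimination factors $\Gamma$ into a lower unitriangular matrix, a diagonal matrix of determinant $1$, and an upper unitriangular matrix. Lift the triangular factors with degree less than $r$. The diagonal factor is a product of blocks $\diag(g,g^{-1})$ in positions $(i,i+1)$. Grouping odd and even $i$ gives two block diagonal factors. Represent $g,g^{-1}$ by polynomials $g,g'$ of degree less than $r$, and put $\varepsilon=1-gg'$. Then
\[
\begin{pmatrix}g&\varepsilon\\-\varepsilon&g'(1+\varepsilon)\end{pmatrix}
\]
lifts the block, with determinant $1$ and degree at most $3r$. Multiply the four lifted factors.
\end{pf}

The following lemma is the main construction. The degree bounds on $X$ are what make the resulting protocol static.

\begin{lem}\label{lemCore}
Let $H$ be invertible, $r\ge2$ and $m\ge\gamma+120r^2\ell$. Let $D\in\F[w]^{m\times m}$ have column degree bounds $\kappa_1\ge\dots\ge\kappa_m\ge2r$ with $\sum\kappa_l\le n$. Suppose that $D(0)=I$, that $D(\infty)$ is invertible, that $\dim\ker D(\omega)\le\gamma$ for all $\omega\in\Fb$, and that $\det D\equiv1\pmod{w^r}$. Then there is $X\in\F[w]^{m\times m}$ with $\deg X_l<\kappa_l$ such that $T=D+\mu X$ has determinant $1$ in $R[w]$.
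\end{lem}

\begin{pf}
Set
\[
\rho=2\ell,\quad t=10r\rho,\quad s=r(t-\rho),\quad \kappa=\kappa_t,\quad \beta=10\kappa-9r,\quad J=\{\rho+1,\dots,t\}.
\]
The hypotheses give
\begin{equation}\label{eqPar}
m\ge\gamma+6rt,\qquad t\kappa\le n,\qquad \beta-r\ge4\kappa+r,\qquad \beta\ge\kappa+8r .
\end{equation}
For a matrix with $m$ columns, the superscript $\flat$ selects columns $t+1,\dots,m$, and a prime selects columns $t+1,\dots,m-s$.

The determinant is affine in each column of $X$, but one column may have too few coefficients to serve $r$ eigenvalues. We therefore impose linear constraints that merge the first $t$ columns into $\rho$ columns of larger degree. The other columns are made independent at every point, and the merged ones are then adjusted.

\emph{Step 1: The merging pattern.}
Label $1,\dots,t$ by triples $(b,a,i)$ with $1\le b\le\rho$, $0\le a<r$ and $0\le i\le9$, ordered first by $i$, then by $a$, then by $b$. Thus $(b,0,0)$ is the index $b$. Put
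\[
\tau_{a0}=0,\qquad\tau_{ai}=i(\kappa-r)-a\ \ (i\ge1),\qquad\pi_{(b,a,i)}=\mu^aw^{\tau_{ai}} .
\]
Let $\Pi$ be the $m\times\rho$ matrix whose column $b$ is $\sum_{a,i}\pi_{(b,a,i)}e_{(b,a,i)}$. For $j=(b,a,i)\in J$, let $j^-=(b,a,i-1)$ if $i\ge1$, and $j^-=(b,a-1,0)$ otherwise. Then $\pi_j=\sigma_j\pi_{j^-}$, where $\sigma_j$ is $\mu$ or a positive power of $w$.

Let $E$ have rows $e_j^T-\sigma_je_{j^-}^T$, $j\in J$. Then $E\Pi=0$, $E^\flat=0$ and $\deg E\le\kappa$, and the columns of $E$ indexed by $J$ form a unitriangular matrix. Let $E^0$ be $E$ with the entries $-\mu$ replaced by $0$. Let $\iota_j$ be row $j$ of the power series $E^0D^{-1}$, truncated to degree less than $r$. Note that $\iota_j(0)=e_j^T$.

\emph{Step 2: Auxiliary rows.}
For $j\in J$ we choose constant rows $\theta_{ja},\varphi_{ja}\in\F^{1\times m}$ and put
\[
\eta_{j0}=\iota_j+w^r\theta_{j0},\qquad z_{j0}=w^{-r}\eta_{j0}D',
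\]
\[
\eta_{ja}=\varphi_{ja}+w^{r-a}\theta_{ja},\qquad z_{ja}=\eta_{ja}D'\qquad(1\le a<r).
\]
The row $z_{j0}$ is polynomial because $(E^0)'=0$. Let $\eta$ and $Z$ be the matrices formed by the $s$ rows $\eta_{ja}$ and the $s$ rows $z_{ja}$. With $\epsilon_0=0$ and $\epsilon_a=r-a$ for $a\ge1$, entry $l$ of $z_{ja}$ has degree bound $\kappa_l+\epsilon_a$. Vectors on which $Z$ acts carry the weights $\kappa_l$. We arrange two properties:

(P1) for $\nu\ge r-1$, $\eta$ maps $\F[w]^m_{\le\nu}$ onto $\prod_{j,a}\F[w]_{\le\nu+r-a}$;

(P2) for $\nu\ge4\kappa+r$, $Z$ maps $\{c:\|c\|\le\nu\}$ onto $\prod_{j,a}\F[w]_{\le\nu+\epsilon_a}$.

The rows $\iota_j$ have $s$ coefficient vectors in all. By (\ref{eqPar}), these annihilate some subspace $\mathcal W\subset\F^m$ of dimension $(2r-1)(t-\rho)$. We require the rows $\theta_{ja},\varphi_{ja}$ to restrict to a fixed basis of the dual of $\mathcal W$.

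This already gives (P1). The rows $\iota_j(0)$ are independent, so a vector of degree less than $r$ matches the targets with $a=0$ modulo $w^r$. The remaining targets have the form $w^rg$ for $a=0$, and $\tilde g+w^{r-a}g$ for $a\ge1$, with $\deg g,\deg\tilde g\le\nu$. A vector in $\mathcal W[w]_{\le\nu}$ produces them.

We obtain (P2) one row at a time. Suppose it holds for the first $q<s$ rows, and let $(h_l)$ be a reduced basis of their kernel. For large $\nu$, (\ref{eqDim}) gives
\[
\sum_l(\nu+1-\|h_l\|)=\sum_{i=t+1}^{m-s}(\nu+1-\kappa_i)-\sum_{\rm rows}(\nu+1+\epsilon_a).
\]
Both sides are affine in $\nu$, so the identity also holds at $\nu=\kappa-1$. Since $\kappa_i\le\kappa$ for $i>t$, (\ref{eqDim}) also gives $\sum_l(\kappa-\|h_l\|)_+\le\sum_{i=t+1}^{m-s}(\kappa-\kappa_i)$. Subtracting,
\[
\sum_l(\|h_l\|-\kappa)_+\le\sum_{\rm rows}(\kappa+\epsilon_a)\le2q\kappa .
\]
Hence at most $2q$ of the $m-t-s-q$ basis vectors have $\|h_l\|>2\kappa$. Call the others short. There are at least $m-t-4s$ of them.

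For the next row $z=z_{ja}$, consider the vector $(zh_l)_{l\ \rm short}$, with degree bounds $\|h_l\|+\epsilon_a$. Fix $\omega\in\PP$. We may add to $\theta_{ja}$ any row $\vartheta$ annihilating $\mathcal W$; if $\omega=0$ and $a\ge1$, we add it to $\varphi_{ja}$ instead. This changes $z(\omega)$ by a nonzero scalar times $\vartheta D'(\omega)$. The $h_l(\omega)$ are independent and $\dim\ker D'(\omega)\le\gamma$. So the possible values of the vector at $\omega$ span at least
\[
m-t-4s-\gamma-\dim\mathcal W\ge(6r-1)\rho\ge2\ell
\]
dimensions. Minors formed from $\ell+1$ such vectors have degree bounds at most $3\kappa(\ell+1)\le t\kappa\le n$. Lemma \ref{lemSieve}, with $\Omega=\PP$ and $P$ empty, gives a choice of $z$ for which these $zh_l$ have no common zero. By Lemma \ref{lemBez} with $d=2\kappa+\epsilon_a$, the row $z$ maps the kernel vectors with $\|c\|\le\nu$ onto $\F[w]_{\le\nu+\epsilon_a}$ for $\nu\ge4\kappa+r$. Thus (P2) holds for $q+1$ rows.

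By (P1) and (P2), $\eta$ and $Z$ have full row rank at every point of $\PP$. By (P1) and (\ref{eqDim}), the module $\LL=\ker\eta\subset\F[w]^m$ has a reduced basis of degree at most $r$. Its values at any $\omega\in\PP$ span $\ker\eta(\omega)$, which has dimension $m-s$.

\emph{Step 3: The constraint.}
Let $Y$ have rows $\sum_{a<r}\mu^a\eta_{ja}$, $j\in J$, with degree bound $r$. From now on we require
\begin{equation}\label{eqY}
YT=E .
\end{equation}
By (\ref{eqS}), $YD\equiv E^0\equiv E$ modulo $\mu S$. So column $l$ of (\ref{eqY}) prescribes $YX_l$ as a vector over $S_{\le\kappa_l-1+r}$. Its components are the entries of $\eta X_l$. By (P1), the solutions $X_l$ of degree less than $\kappa_l$ form a nonempty coset of $\LL_{\le\kappa_l-1}$.

Row $j$ of $YT'=0$ reads
\[
w^rz_{j0}+\sum_{a=1}^{r-1}\mu^az_{ja}+\sum_{a=0}^{r-1}\mu^{a+1}\eta_{ja}X'=0 .
\]
Substitute (\ref{eqS}), cancel $\mu$ and compare components. With $z_{jr}=0$, we get $\eta_{ja}X'=f_{a+1}w^{r-1-a}z_{j0}-z_{j,a+1}$. Hence
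\begin{equation}\label{eqKey}
\eta_{ja}T'=z_{ja}-\mu z_{j,a+1}+f_{a+1}\mu w^{r-1-a}z_{j0},\qquad1\le a<r .
\end{equation}

\emph{Step 4: The leading coefficients of $X^\flat$.}
Let $\mathcal I\subset\F^m$ be the column space of $D^\flat(\infty)$. Its dimension is $m-t\ge rt$. Since $z_{ja}(\infty)=\theta_{ja}D'(\infty)$, the rows $\theta_{ja}$ are independent on $\mathcal I$. Adjoin rows $\theta_{ja}$ for $1\le j\le\rho$, $0\le a<r$, keeping this independence. Let $\hat Y\in R^{t\times m}$ have rows $\sum_a\lambda^a\theta_{ja}$. Its rows in $J$ form $Y(\infty)$, and it maps $\mathcal I$ onto $R^t$.

We can therefore choose $v_{ja}\in\F^m$, for $1\le j\le t$ and $0\le a\le r$, with $\hat Yv_{ja}=\lambda^ae_j$, such that $v_{ja}\in\mathcal I$ for $a\ge1$ and the $v_{j0}$ span a complement of $\mathcal I$. As $\lambda,\dots,\lambda^r$ is a basis of $R$, these vectors and a basis of $\mathcal I\cap\ker\hat Y$ form a basis of $\F^m$. Define $\Psi v_{ja}=-v_{j,a-1}$ for $a\ge1$, and $\Psi=0$ on the other basis vectors. Then $\Psi$ is nilpotent and $\hat Y(I+\lambda\Psi)$ vanishes on $\mathcal I$. We prescribe
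\[
X^\flat(\infty)=\Psi D^\flat(\infty).
\]
This is compatible with (\ref{eqY}). Indeed, for any solution and any $l>t$, the difference $X_l(\infty)-\Psi D_l(\infty)$ is annihilated by $Y(\infty)$, hence by $\eta(\infty)$. An element of $\LL_{\le\kappa_l-1}$ removes it.

Over each field factor of $R$, the matrix $T^\flat(\infty)=(I+\lambda\Psi)D^\flat(\infty)$ now has rank $m-t$. Therefore
\begin{equation}\label{eqInf}
T^\flat(\infty)R^{m-t}=\{v\in R^m:\hat Yv=0\}.
\end{equation}

\emph{Step 5: The other coefficients of $X^\flat$.}
For $l>t$, the column $X_l$ still ranges over a coset of $\LL_{\le\kappa_l-2}$. This space contains a basis of $\LL$, since $\kappa_l-2\ge r$. We choose these columns in turn, keeping $T_{t+1},\dots,T_l$ independent at every $\omega\in\Fb\setminus\{0\}$ and every $\lambda=\lambda_i$.

At such a point, the differences of the possible values of $T_l$ span $\ker\eta(\omega)$. If $l\le m-s$, they span at least $m-s-(l-1-t)>\rho$ dimensions modulo the earlier columns. If $l>m-s$, the earlier columns include $T'$. By (\ref{eqKey}) and the full row rank of $Z(\omega)$, the matrix $\eta T'$ has rank at least $(r-1)(t-\rho)$ at the point. So $\ker\eta(\omega)$ and the columns of $T'$ together span at least $m-s+(r-1)(t-\rho)=m-t+\rho$ dimensions. There are fewer than $m-t$ earlier columns, so again more than $\rho$ dimensions remain.

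The relevant minors have degree at most $\sum_{i>t}\kappa_i+(\ell+1)\kappa\le n$. Thus Lemma \ref{lemSieve} supplies $X_l$. Since $T(0)=I$, the resulting $T^\flat$ has full column rank at every point of $\Fb$, for each $\lambda_i$. It remains fixed from now on. Congruence modulo $T^\flat$ refers to its column span over $R[w]$.

\emph{Step 6: Lowering the degrees of the first $t$ columns.}
For $l\le t$ we choose $X_l$, subject to (\ref{eqY}), so that $T_l$ is congruent modulo $T^\flat$ to a vector of degree at most $\kappa$. Suppose the current representative has degree $d$ with $\kappa<d\le\kappa_l$, and leading coefficient $v\in R^m$. Its product with $Y$ is a column of $E$, so $Y(\infty)v=0$. Choose $\bar x\in\F^m$ with $\hat Y(v+\lambda\bar x)=0$. Then $\eta(\infty)\bar x=0$, so $\bar x$ is the coefficient of $w^{d-1}$ in some $x\in\LL_{\le d-1}$. Add $x$ to $X_l$.

By (\ref{eqInf}), subtracting a combination of the vectors $w^{d-\kappa_i}T_i$, $i>t$, now removes the term of degree $d$. Repetition gives the claim. Since $\deg\Pi\le9(\kappa-r)$, we obtain a matrix $G$ over $R[w]$ with
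\[
G\equiv T\Pi\pmod{T^\flat},\qquad YG=0,\qquad\deg G\le\beta .
\]

\emph{Step 7: A target for the merged columns.}
Let $C$ consist of the present columns of $T$ indexed by $J$. For an $m\times\rho$ matrix $Q$, put $\Delta(Q)=\det[Q,C,T^\flat]$. The matrix $[\Pi,e_{\rho+1},\dots,e_m]$ is unitriangular, so
\begin{equation}\label{eqDelta}
\det T=\Delta(T\Pi).
\end{equation}
As $YC$ is unitriangular, $R[w]^m$ is the direct sum of the span of $C$ and $\ker Y$, and the latter has rank $m-t+\rho$. The matrix $[T\Pi,T^\flat]$ already has this many columns, all in $\ker Y$. Adding vectors of $\ker Y$ to $C$ therefore leaves the determinant unchanged. In particular, (\ref{eqDelta}) stays true, with the same $C$, if elements of $\LL$ are later added to $X_1,\dots,X_t$.

By hypothesis and (\ref{eqS}), $\det T=1-g$ with $g\in\mu S$. Obtain $G^\circ$ by adding $(g+\dots+g^{r-1})T\Pi e_1$ to the first column of $G$. Then $YG^\circ=0$, the entries of $G^\circ-G$ lie in $\mu S$, and
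\[
\Delta(G^\circ)=1-g^r\equiv1\pmod{w^rR[w]} .
\]

Work over one field factor $\K$ of $R$. By (P1), $Y$ maps $\K[w]^m_{\le\nu}$ onto $\K[w]^{t-\rho}_{\le\nu+r}$ for $\nu\ge r-1$. So $\ker Y$ is generated in degree at most $r$. Lemma \ref{lemComp}(a) gives a basis $[Q,T^\flat]$ of $\ker Y$ with $\deg Q\le\kappa$, and $\Delta(Q)$ is a nonzero constant. Write $G^\circ=Q\Gamma+T^\flat\Gamma_1$. Then $\Delta(Q)\det\Gamma\equiv1\pmod{w^r}$. Replacing $Q$ by $Q\Gamma(0)$, we may assume $\Gamma(0)=I$ and $\Delta(Q)=1$.

Take $\Gamma^*$ from Lemma \ref{lemComp}(b), and set $G^*=Q\Gamma^*+T^\flat(\Gamma_1\bmod w^r)$. Combining the factors of $R$ gives
\[
YG^*=0,\qquad\Delta(G^*)=1,\qquad G^*\equiv G^\circ\pmod{w^r},\qquad\deg G^*\le\kappa+8r\le\beta .
\]
By (\ref{eqS}), $G^*-G=\mu V$, where $V$ has entries in $S_{\le\beta-1}$ and $YV=0$.

\emph{Step 8: Reaching the target.}
Let $v$ be column $b$ of $V$. For $1\le a<r$ put
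\[
\zeta_{ja}=\sum_{i=a}^{r-1}\mu^{i-a}\eta_{ji}v\in S_{\le\beta-1+\epsilon_a}.
\]
Apply (P2) to each of the $r$ components, with $\nu=\beta-1,\dots,\beta-r$, as (\ref{eqPar}) permits. This gives a vector $c$ over $S$ with $\|c\|\le\beta-1$, $z_{j0}c=0$, and $z_{ja}c=\zeta_{ja}$ for $a\ge1$. By (\ref{eqKey}), $\tilde v=v-T'c$ satisfies $\eta_{ja}\tilde v=0$ for $a\ge1$. Since $Y\tilde v=0$, also $\eta_{j0}\tilde v=0$. Hence $\tilde v=\sum_{a<r}\mu^a\tilde v_a$ with $\tilde v_a\in\LL_{\le\beta-1-a}$.

The exponents $\tau_{a0},\dots,\tau_{a9}$ run from $0$ to $\beta-\kappa-a$ in steps of at most $\kappa-r$. Expand $\tilde v_a$ in the reduced basis of $\LL$, whose degrees are at most $r$, and cut each coefficient polynomial at these exponents. This gives
\[
\tilde v_a=\sum_{i=0}^9w^{\tau_{ai}}x_{bai},\qquad x_{bai}\in\LL_{\le\kappa-1}.
\]
Add $x_{bai}$ to column $(b,a,i)$ of $X$, for all triples. The degree bounds on $X$ are preserved, and column $b$ of $T\Pi$ increases by $\mu\tilde v$. Thus $T\Pi\equiv G^*\pmod{T^\flat}$, and (\ref{eqDelta}) gives $\det T=\Delta(G^*)=1$.
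\end{pf}

The assumption $\kappa_m\ge2r$ can be met by discarding inputs.

\begin{lem}\label{lemSel}
Let $(\bar A,\bar B)$ be controllable, of dimension at most $n$, and let all eigenvalues of $\bar A$ have geometric multiplicity at most $\gamma$. Suppose $q\ge\gamma+\ell+1$ and $\rank\bar B\ge2r(q+\gamma)$. Then there is a matrix $\tilde B$ with $q$ independent columns in the column space of $\bar B$, such that $(\bar A,\tilde B)$ is controllable with all indices at least $2r$.
\end{lem}

\begin{pf}
Choose the columns $b_1,\dots,b_q$ independently and uniformly. For an eigenvalue $\alpha$, let $c_i$ be the codimension of the column space of $[\alpha I-\bar A,b_1,\dots,b_i]$, so $c_0\le\gamma$. By controllability and Lemma \ref{lemCount}, the next column fails to lower $c_i$ with probability at most $p^{-c_i}$. Hence the conditional expectation of $p^{c_{i+1}}-1$ is at most $(p^{c_i}-1)/p$, and $\Pr(c_q>0)\le p^{\gamma-q}$. So $(\bar A,\tilde B)$ is uncontrollable with probability at most $np^{\gamma-q}<1/2$.

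A nonzero polynomial $g$ of degree less than $2r$ has $\dim\ker g(\bar A)\le(2r-1)\gamma$. So a given nontrivial relation $\sum g_i(\bar A)b_i=0$ with $\deg g_i<2r$ holds with probability at most $p^{(2r-1)\gamma-\rank\bar B}$. There are fewer than $p^{2rq}$ such relations, so one of them holds with probability at most $p^{-\gamma}\le1/2$. Some choice is therefore controllable and makes the columns of $[\tilde B,\dots,\bar A^{2r-1}\tilde B]$ independent.
\end{pf}

\subsection{Theorems}

We first allow memory. No restriction on the graph or on the number of inputs is then needed.

\begin{thm}\label{thmMem}
Suppose that $A$ is not nilpotent. There exist $M\ge0$ and gains for which (\ref{eqCon}) achieves consensus if and only if

(i) $(A,B)$ is stabilizable;

(ii) $H^\gamma g(H)-I$ is nilpotent for some $g\in\F[\lambda]$ with $\deg g\le m-\gamma$;

(iii) $\det(I-wA)\equiv1\pmod{w^r}$.
\end{thm}

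\begin{pf}
\emph{Necessity:} Let $\chi(w,\lambda)=\det(I-wA+\lambda wBK(w))$, with $\lambda$ an indeterminate. By Lemma \ref{lemDet}, $\chi(w,\lambda_i)=1$. A left null vector of $[I-\omega A,B]$ would give $\chi(\omega,\lambda_i)=0$, so (i) holds.

Choose $\omega$ with $\dim\ker(I-\omega A)=\gamma$. Then $\chi(\omega,\lambda)$ is divisible by $\lambda^\gamma$ and has degree at most $\rank B=m$. So the linear equations $\lambda^\gamma g\equiv1\pmod{\prod_i(\lambda-\lambda_i)}$, with $\deg g\le m-\gamma$, are solvable over $\Fb$, hence over $\F$. This is (ii).

For $0<j<r$, the coefficient of $w^j$ in $\chi$ has degree at most $j$ in $\lambda$ and has $r$ roots. It vanishes identically, and setting $\lambda=0$ gives (iii).

\emph{Sufficiency:} By (ii), $H$ is invertible, $r\le m$, and $\lambda^\gamma g(\lambda)=1$ in $R$. Choose coordinates with $B=[I_m,0]^T$. By (i), the last $n-m$ rows of $I-wA$ are independent at every point of $\Fb$. Hence there is $W$ over $\F[w]$ with $\det W=1$ and
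\[
(I-wA)W=\begin{pmatrix}D&*\\0&I\end{pmatrix}.
\]
For $K(w)=[X,0]W^{-1}$, condition (\ref{eqDet}) becomes $\det(D+\mu X)=1$, where $X$ may be any $m\times m$ matrix over $\F[w]$. By the Smith form we may assume $D=\diag(\psi_1,\dots,\psi_m)$, with $\psi_a(0)=1$ for all $a$ and $\psi_a=1$ for $a>\gamma$. Put $\Delta_a=\psi_{a+1}\cdots\psi_m$, so that $\Delta_0=\det(I-wA)$.

As in Heymann's lemma \cite{hey68}, we link the channels in a chain. Let $X$ have first row $(y_1,\dots,y_m)$, entries $-1$ on the subdiagonal, and zeros elsewhere. Expansion along the first row gives
\begin{equation}\label{eqChain}
\det(D+\mu X)=\Delta_0+\sum_{a=1}^m\mu^a\Delta_ay_a .
\end{equation}
Let $\mathcal M$ be the $\F[w]$-span of the elements $\mu^a\Delta_a$, $1\le a\le m$. It contains $w^m=w^m\lambda^\gamma g(\lambda)$, because $\Delta_a=1$ for $a\ge\gamma$. By (\ref{eqS}) it contains $w^r\Delta_0$. It therefore contains their greatest common divisor $w^r$. By (iii), $1-\Delta_0\in\mathcal M$, so (\ref{eqChain}) equals $1$ for suitable $y_a\in\F[w]$.
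\end{pf}

We now come to the main result, on the static protocol.

\begin{thm}\label{thmSta}
Suppose that $A$ is not nilpotent, and that $m=1$, or $r=1$, or
\begin{equation}\label{eqThr}
\rank(A^nB)\ge4r\gamma+240r^3\ell .
\end{equation}
Then a static protocol $u_i=K\xi_i$ achieves consensus for some $K\in\F^{m\times n}$ if and only if conditions (i)--(iii) of Theorem \ref{thmMem} hold. Under (\ref{eqThr}), condition (ii) is equivalent to $\det H\ne0$.
\end{thm}

\begin{pf}
\emph{Necessity:} This is contained in Theorem \ref{thmMem}.

\emph{Sufficiency:} If $m=1$, then (ii) forces $r=1$. If $r=1$, then $\lambda_1$ is a nonzero element of $\F$. By (i) we may choose $K$ with $A-\lambda_1BK$ nilpotent, and Lemma \ref{lemDet} applies.

Now let $r\ge2$ and assume (\ref{eqThr}). Let $(\bar A,\bar B)$ be the pair induced on $\F^n/\ker A^n$. Then $\bar A$ is invertible, its geometric multiplicities are at most $\gamma$, and $\det(I-w\bar A)=\det(I-wA)$. The pair is controllable by (i), and $\rank\bar B=\rank(A^nB)$.

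Apply Lemma \ref{lemSel} with $q=\gamma+120r^2\ell$. The rank it requires is exactly the right side of (\ref{eqThr}). Write the resulting matrix as $\tilde B=\bar BL$. Lemma \ref{lemStr} and (iii) give a $q\times q$ matrix $D$ that satisfies the hypotheses of Lemma \ref{lemCore}, with $q$ in place of $m$. Hence there is a constant $\tilde K$ over $\F$ for which every $\bar A-\lambda_i\bar BL\tilde K$ is nilpotent.

Let $K$ be $L\tilde K$ composed with the quotient map. Then $A-\lambda_iBK$ agrees with $A$ on $\ker A^n$ and is nilpotent on the quotient. It is therefore nilpotent, and Lemma \ref{lemDet} gives consensus.

Finally, if $H$ is invertible, $\lambda^{-\gamma}\in R$ is represented by a polynomial of degree at most $r-1$. So (ii) is equivalent to $\det H\ne0$ whenever $m\ge\gamma+r-1$, which (\ref{eqThr}) implies.
\end{pf}

\begin{rem}
For $m=1$ the conditions say that $(A,B)$ is stabilizable and $H-dI$ is nilpotent for some nonzero $d\in\F$. On a DAG this is the main theorem of \cite{xu14}. Sufficiency for $r=1$ is, up to scaling, the leader-following form of \cite[Theorem 2]{hen26}. The new constructions concern $r\ge2$.
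\end{rem}

\begin{rem}
Under (\ref{eqThr}), the in-degrees of a DAG need not agree. They may take $r$ distinct nonzero values, provided that $(A,B)$ is stabilizable and the $r-1$ coefficients after the leading one in the characteristic polynomial of $A$ vanish. For $r=2$ the latter condition is $\operatorname{tr}A=0$. The gains depend on the graph only through $\{\lambda_1,\dots,\lambda_r\}$, and the threshold depends on it only through $r$.
\end{rem}

\subsection{Examples}

Both examples are over $\mathbb F_3$. First take two followers with $a_{10}=a_{12}=a_{21}=1$ and no other edges. Let $B=I_2$ and
\[
H=\begin{pmatrix}2&2\\2&1\end{pmatrix},\qquad
A=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad
K=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
The graph has a cycle and unequal in-degrees. Since $H^2=-I$, its two eigenvalues lie outside $\mathbb F_3$. Conditions (i)--(iii) hold with $\gamma=1$ and $g=-\lambda$. From $A^2=K^2=I$ and $AK=-KA$ we get
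\[
(I\otimes A-H\otimes K)^2=(I+H^2)\otimes I=0,
\]
so consensus is reached in two steps. Thus (\ref{eqThr}) is not necessary for a static gain. By Theorem \ref{thmMem}, a single input would not suffice here, whatever the memory.

Next let $A=B=I_n$, with $n$ a multiple of $6$, on a DAG whose in-degrees take exactly the values $1$ and $2$. Then $r=2$ and $\gamma=m=n$, and (i)--(iii) hold with $g=1$. No static gain exists, because $I-K$ and $I-2K$ cannot both be nilpotent. One step of memory is enough. Let $K(w)$ be block diagonal, where each $6\times6$ block has first row $(0,-w,0,w-1,0,1)$, entries $-1$ on the subdiagonal, and zeros elsewhere. For $\lambda^2=1$, the expansion (\ref{eqChain}) shows that each block contributes the determinant
\[
(1-w)^6-w^3(1-w)^4-w^4(1-w)^3+w^6=1 .
\]
As $n$ can be arbitrarily large, the term involving $\gamma$ cannot be dropped from (\ref{eqThr}).

\section{Conclusions}

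For non-nilpotent linear agents over $\F$ on any fixed digraph, we found an exact criterion for leader-following consensus under a common linear protocol with finite memory. The same criterion is exact for static protocols when $m=1$, when $r=1$, or when (\ref{eqThr}) holds. The constants in (\ref{eqThr}) have not been optimized. It remains open whether its logarithmic factor is needed, and which multi-input systems below the threshold admit a static gain.

\end{document}
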